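# WHY DO LOSSES SPLIT BETWEEN TWO LEARNERS? ONE RANDOM SET AND A UNION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The balanced path exposure theorem of Anonymous (2026) determines the smallest self-play tolerance at which two learners can be incompatible. Its original proof computes increments of a survival product, establishes submodularity on each path, and transfers that property to mixtures of sources. We give a proof that needs none of these steps. Tossing every hazard coin in advance produces one random set of nodes, and a convention fails exactly when that set contains one of its errors. The exact formula then follows from inclusion of events, and the factor of two from a union bound. We prove the full theorem, with the same hypotheses and constants, directly from the model.

## 1 INTRODUCTION

Two agents trained apart may each make a few cheap mistakes and still fail together, because their mistakes fall in different places. This is one source of failure in zero-shot coordination (Hu et al., 2020). Anonymous (2026) determined exactly how cheap those mistakes can be, for sequential tasks whose paths do not depend on the agents' actions.

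Consider a training task that visits two nodes. It catches a mistake at the first with probability $.2$ and, independently, a mistake at the second with probability $.3$. Suppose deployment tolerates disagreement at either node, but not at both. One learner making both mistakes loses $.44$. If the learners make one mistake each, neither loses more than $.3$, so an incompatible pair already appears at tolerance $.3$.

The task could equally decide, before seeing the learner, which nodes to check. It checks neither node, only the first, only the second, or both, with probabilities $.56$, $.14$, $.24$ and $.06$. Each loss above is the probability that the checked set contains a mistake. Every task in the model has such a description, whatever its branches and revisits, and so does every mixture of tasks.

**Results and scope.** We use this description to prove Theorem 2 of Anonymous (2026), including both of its bounds. The original proof is already short. The simplification is to remove its submodularity argument and put no other calculation in its place. The observation that shared errors can be discarded comes from that paper, and we retain it. Appendix A contains the complete proof and invokes no cited result.

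## 2 Related work

The model, the theorem, and the only earlier proof we know are due to Anonymous (2026, Lemma 17 and Appendix G.4). Those authors point out that a normalized, monotone, subadditive loss would suffice, and they locate the sequential content of the theorem in deriving such a loss from the protocol. That derivation is the step we simplify. They already continue paths beyond a failure and write the target loss as a hitting probability. We write the source loss in the same form.

Tossing coins in advance is a standard device. Kempe et al. (2003) use it to prove that influence in a network is submodular. Borgs et al. (2014, Observation 3.2) show that a set's influence is proportional to the probability that it meets a random set. This is the closest precedent for our representation. Hitting probabilities are also the classical capacity functionals of random-set theory (Choquet, 1954; Matheron, 1975).

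Diameter-based active learning measures the distance between hypotheses by the probability that a random test separates them (Tosh & Dasgupta, 2017). Our union bound is the triangle inequality for a distance of this kind. We claim none of these tools as new. The contribution is their use in simplifying this proof.

## 3 What must be proved

**Sources and target.** A convention is any vector $b\in\{0,1\}^d$. All sources prefer the same convention $\theta$, and the *error set* of $b$ is $\{j:b_j\ne\theta_j\}$. A curriculum $\mu$ is a distribution over finitely many sources.

Source $e$ draws a path $\omega$ of at most $H$ visits to nodes in $[d]$, with repeats allowed. The path law is arbitrary but does not depend on the agents' actions. Each visit has a hazard coin with a specified probability of firing, and the coins are independent given $e$ and $\omega$. Self-play of $b$ returns $0$ if a coin fires on a visit to a node where $b$ is wrong. Otherwise it returns $1$.

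The target draws a path from a law $q$. A pair of conventions returns $0$ if that path visits a node where they differ, and $1$ otherwise.

**Definition 1 (Compatibility margin).** Let $S_\mu(b)$ be the expected self-play return under $\mu$, and let $g_\mu(b)=\max_{b'}S_\mu(b')-S_\mu(b)$ be the gap of $b$. Fix $0\le\varepsilon<1$, and call a pair *bad* if its expected target return is below $1-\varepsilon$. The margin is

$$\Gamma(\mu)=\min_{(b,b')\text{ bad}}\max\{g_\mu(b),g_\mu(b')\}.$$

Throughout, an empty minimum is $+\infty$.

**Losses.** Let $r_{ej}(\omega)$ be the product of the non-firing probabilities over all visits to $j$. In the notation of Anonymous (2026),

$$F_\mu(E)=1-\mathbb E_{e\sim\mu,\ \omega\sim e}\prod_{j\in E}r_{ej}(\omega),\qquad h_q(U)=\mathbb P_{\omega\sim q}(\omega\text{ visits }U).\tag{1}$$

A set $U\subseteq[d]$ is *harmful* if $h_q(U)>\varepsilon$.

## 4 The checked set: the identity and its limits

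### 4.1 Balanced exposure

**Theorem 2 (Balanced path exposure; Anonymous, 2026).** *Every curriculum $\mu$ satisfies*

$$\Gamma(\mu)=\min_{U\text{ harmful}}\ \min_{V\subseteq U}\ \max\{F_\mu(V),F_\mu(U\setminus V)\}.\tag{2}$$

*Moreover, $\kappa(\mu)/2\le\Gamma(\mu)\le\kappa(\mu)$, where $\kappa(\mu)=\min_{U\text{ harmful}}F_\mu(U)$.*

Draw the source, the path and all the coins, and let the *checked set* $R$ consist of the nodes where some coin fires. A convention's gap is the probability that $R$ meets its error set. At each node of a disagreement set $U$, exactly one of the two learners is wrong, and errors outside $U$ can only make them easier to catch. This gives the formula. Whenever $R$ meets $U$, it catches at least one learner, which gives the factor of two. Appendix A writes out this argument.

The same set explains two companion results of Anonymous (2026, Corollary 3 and Theorem 4). Appendix B proves both.

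**Corollary 3 (Coverage and dilution).** *Let $Z$ be the set of nodes at which a lone error has zero loss in every source. Some curriculum has positive margin if and only if $Z$ is not harmful. Giving weight $p>0$ to $\mu$, and the rest to sources with identically zero loss, yields margin $p\,\Gamma(\mu)$.*

**Corollary 4 (Conflicting one-step sources).** *Suppose instead that source $e$ has self-play return $1-\sum_jw_{ej}\mathbf 1\{b_j\ne\theta_{ej}\}$, where $\theta_e\in\{0,1\}^d$, $w_{ej}\ge0$ and $\sum_jw_{ej}\le1$. Put $s_j=\sum_e\mu_ew_{ej}(2\theta_{ej}-1)$. Then Theorem 2 holds with $F_\mu(E)=\sum_{j\in E}|s_j|$.*

### 4.2 Why both remaining inequalities are needed

The proof uses two inequalities about the gap, viewed as a function of the error set. Enlarging a set cannot lower its gap, and the gap of a disjoint union is at most the sum of the two gaps. Neither suffices alone. In both examples below, the target visits node $1$ or node $2$ uniformly and $\varepsilon=1/2$. A set is therefore harmful exactly when it contains both nodes.

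The first example is a relabeling of one in Anonymous (2026, Appendix B.3). On three nodes, give gap $0$ to $\varnothing$, $\{1,3\}$ and $\{2,3\}$, and gap $1/3$ to every other set. The disjoint-union inequality holds, but the margin is $0$ while the partition formula gives $1/3$.

For the second, take two nodes, and give gap $1$ to $\{1,2\}$ and gap $0$ to every other set. The inclusion inequality holds, but $\Gamma=0$ and $\kappa=1$.

## 5 Which steps does the checked set remove?

Table 1 compares the two complete arguments, counting the supporting lemma of the original proof.

**Table 1:** Steps from the protocol to Theorem 2.

| Step | Anonymous (2026) | This proof |
|---|---|---|
| Identify the gap | Average the survival product | Read the same average as the probability that $R$ misses a set |
| Monotonicity | Compute a one-node increment and check its sign | Inclusion of events |
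| Submodularity | Compare increments at nested sets | Not needed |
| Pass from paths to curricula | Preserve both properties under expectation and mixing | Not needed |
| Subadditivity | Deduce it from submodularity and normalization | Union bound for two events |
| Reduce pairs to partitions | Discard shared errors and realize each partition | Same idea, as a containment with its equality case |

Once $R$ is defined and matched with (1), the argument no longer refers to sources, mixture weights, revisits or hazard rates. Independence of the coins is used only for that match. If $F_\mu$ is defined directly as the failure probability, the proof applies to any joint law of paths and coins that is unaffected by actions.

## 6 Conclusion

For the purpose of computing gaps, a curriculum of invariant sequential tasks is a random set of checked nodes. The balanced identity and its bounds follow from the two most basic properties of the event that this set is hit. The theorem's restrictions are unchanged: it does not cover conflicting sequential preferences or paths steered by actions.

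## A COMPLETE PROOF OF THE BALANCED IDENTITY AND ITS BOUNDS

*Proof of Theorem 2.* Write $F=F_\mu$. Draw $e\sim\mu$, its whole path $\omega$ and all its coins in advance. Let $R$ be the set of nodes where some coin fires. Given $e$ and $\omega$, this set misses $E$ with probability $\prod_{j\in E}r_{ej}(\omega)$, so

$$F(E)=\mathbb P(R\cap E\ne\varnothing).\tag{3}$$

The convention with error set $E$ fails exactly when $R$ meets $E$, and $\theta$ never fails. Its gap is therefore $F(E)$.

The pairs that differ exactly on $U$ are those with error sets $E$ and $E\triangle U$, for arbitrary $E\subseteq[d]$. They are bad exactly when $U$ is harmful. These two error sets contain $V=E\cap U$ and $U\setminus V$ respectively, with equality when $E\subseteq U$. Since a larger set is at least as likely to meet $R$,

$$\min_{E\subseteq[d]}\max\{F(E),F(E\triangle U)\}=\min_{V\subseteq U}\max\{F(V),F(U\setminus V)\}.\tag{4}$$

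If $R$ meets $U$, it meets $V$ or $U\setminus V$, so one of these two events has probability at least $F(U)/2$. The choice $V=\varnothing$ gives the value $F(U)$. Thus (4) lies between $F(U)/2$ and $F(U)$. Minimizing over harmful $U$ gives (2) and both bounds. □

The original proof also records that the least *sum* of gaps over bad pairs is $\kappa$. This follows in the same way: the union bound gives $F(E)+F(E\triangle U)\ge F(U)$, with equality at $E=\varnothing$.

## B PROOFS OF THE COMPANION RESULTS

### B.1 Coverage and dilution

*Proof of Corollary 3.* Let $Z_\mu=\{j:\mathbb P(j\in R)=0\}$. By (3), $F_\mu(U)=0$ exactly when $U\subseteq Z_\mu$. By the bounds in Theorem 2, the margin is therefore zero exactly when $Z_\mu$ has a harmful subset. Supersets of harmful sets are harmful, so this happens exactly when $Z_\mu$ is harmful. We always have $Z\subseteq Z_\mu$, with equality when $\mu$ has full support. This proves the first claim.

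Dilution replaces $R$ by $\varnothing$ with probability $1-p$. It multiplies (3), and hence (2), by $p$. □

### B.2 Conflicting one-step sources

*Proof of Corollary 4.* Changing $b_j$ from $0$ to $1$ adds $s_j$ to $S_\mu(b)$, whatever the other bits are. Hence the convention $\theta$ with $\theta_j=\mathbf 1\{s_j>0\}$ is optimal, and a convention differing from it on $E$ has gap $\sum_{j\in E}|s_j|$.

Since $\sum_j|s_j|\le\sum_e\mu_e\sum_jw_{ej}\le1$, we may let $R=\{j\}$ with probability $|s_j|$, and $R=\varnothing$ with the remaining probability. The gap is then $\mathbb P(R\cap E\ne\varnothing)$, and the last two paragraphs of the proof of Theorem 2 apply unchanged. □
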